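# NONPARAMETRIC PRIORS WITH LOCAL GIBBS STRUCTURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gibbs-type priors are usually studied within species sampling models, whose atoms are i.i.d. and independent of their masses. This paper removes that restriction. Call a value abundant if it occurs at least $r_n$ times in a sample of size $n$, where $n-2r_n\to\infty$. Consider any prior on a Polish space under which two repeated values never rule out a third atom. We show that its predictions about unobserved values ignore the frequencies of the abundant ones if and only if the predictive odds between repeated values either are fixed by their locations or follow the Gibbs rule with a location-dependent discount. This fails when $n-2r_n$ is bounded above. For every discount function $\sigma(\cdot)<1$, we determine all priors with at least two atoms that follow the rule. Apart from a diffuse component, each is a unique mixture of generalized gamma random measures of variable index, conditioned on their total mass. The representation of Gnedin and Pitman corresponds to species sampling models with constant discount. We also find all normalized random measures with independent increments, without fixed atoms, that ignore abundant values.

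*Key words and phrases:* Bayesian nonparametrics, Campbell measure, generalized gamma process, Gibbs-type priors, normalized random measures, Poisson–Kingman models, sufficientness postulate.

## 1. Introduction

Most alternatives to the Dirichlet process (Ferguson (1973)) are species sampling models (Pitman (1996)): their atoms are i.i.d. and independent of their masses. This is true of Poisson–Kingman models (Pitman (2003)), and of the homogeneous members of the class of normalized random measures with independent increments, or NRMIs (Regazzini, Lijoi and Prünster (2003)). Other priors leave this framework. In non-homogeneous NRMIs the masses depend on the locations (James, Lijoi and Prünster (2009)). Atoms may repel or attract each other (Beraha, Argiento, Camerlenghi and Guglielmi (2025)), and a diffuse component may be present (Camerlenghi, Corradin and Ongaro (2024)).

Within species sampling models, the priors with a simple prediction rule are well understood. If $X_1,\dots,X_n$ displays the distinct values $X_1^*,\dots,X_k^*$ with frequencies $n_1,\dots,n_k$, a Gibbs-type prior predicts according to

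$$\mathbb P[X_{n+1}\in A\mid X_1,\dots,X_n]=g_0(n,k)P_0(A)+g_1(n,k)\sum_{j=1}^k(n_j-\sigma)\delta_{X_j^*}(A). \tag{1.1}$$

Gnedin and Pitman (2005) showed that these priors are mixtures of symmetric Dirichlet distributions if $\sigma<0$, of Dirichlet processes if $\sigma=0$, and of conditioned stable processes if $0<\sigma<1$. Lijoi, Prünster and Walker (2008) identified the generalized gamma process as the only source of NRMIs obeying (1.1) with $0<\sigma<1$; see also Cerquetti (2008).

Lijoi, Prünster and Walker (2008) trace the tractability of (1.1) to the absence of the frequencies from its first term. A weaker principle is common in the study of species diversity: only rare species should be informative about unseen ones. It lies behind the estimator of Good (1953) and the usual implementation of the estimators of Chao and Lee (1992). One would like to know which priors, of any kind, are compatible with it.

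In this paper we answer this question, assuming only that two repeated values never rule out a third atom. We require the frequency of a value to be irrelevant for predicting unobserved values once it reaches a level $r_n$. Any level with $n-2r_n\to\infty$ is allowed, so the requirement may concern only samples dominated by two values of almost equal frequency. Even so, it leaves just two possibilities, which may be mixed (Proposition 2). In the first, the locations of two atoms reveal the ratio of their masses. In the second, each atom has an index, and the predictive mass of a repeated value is proportional to its frequency minus its index. For a discrete prior whose index is a function $\sigma(\cdot)$ of the location, the rule reads

$$\mathbb P[X_{n+1}\in A\mid X_1,\dots,X_n]=g_0(n,X^*;A)+g_1(n,X^*)\sum_{j=1}^k\big(n_j-\sigma(X_j^*)\big)\delta_{X_j^*}(A), \tag{1.2}$$

with $X^*=(X_1^*,\dots,X_k^*)$. The general case is reduced to that of an index function by attaching the index to the location.

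We then determine all priors with a given index function and at least two atoms (Proposition 1). The scalar mixing parameter of Gnedin and Pitman is replaced by a finite measure, which for discrete priors can be recovered from the distinct values. Their three regimes turn out to be instances of one construction, and can coexist in different parts of the sample space. Finally, we find all NRMIs without fixed atoms that obey the principle (Proposition 3). Non-homogeneous ones are among them.

Characterizations of this kind go back to Johnson's sufficientness postulate (Zabell (1982)). For Gibbs-type priors, the closest results are those of De Blasi et al. (2015) and Bacallado, Battiston, Favaro and Trippa (2017); see Lijoi, Prünster and Zhang (2026) for a review. They start from a species sampling model, or a hierarchical version of one, and prescribe the dependence on all the frequencies. Informative locations are considered by Sariev and Savov (2023) for measure-valued Pólya urns, and by Beraha, Camerlenghi and Ghilotti (2025) for feature allocations.

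Section 2 introduces the classes of priors involved. Section 3 states the three results and proves Propositions 2 and 3. The Appendix contains the proof of Proposition 1, which does not use the theorem of Gnedin and Pitman.

## 2. Local Gibbs Priors and Related Random Distributions

Let $\mathbb X$ be a Polish space with Borel $\sigma$-field $\mathscr X$. Let $\tilde P$ be a random probability measure on it, not necessarily discrete, and let $X_1,X_2,\dots$ be i.i.d. from $\tilde P$, given $\tilde P$. The total mass of a measure $\xi$ is $|\xi|$. For $x=(x_1,\dots,x_k)$, we write $\xi^x$ for the restriction of $\xi$ to the complement of $\{x_1,\dots,x_k\}$. We set $(c)_n=\Gamma(c+n)/\Gamma(c)$.

For a vector $\mathbf n=(n_1,\dots,n_k)$ of positive integers with sum $|\mathbf n|$, define on $k$-tuples of distinct points the measure

$$M_{\mathbf n}(\mathrm dx)=\mathbb E\Big[\prod_{j=1}^k\tilde P\{x_j\}^{n_j-1}\tilde P(\mathrm dx_j)\Big]. \tag{2.1}$$

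This is the probability that the first $|\mathbf n|$ observations are tied according to a prescribed partition with block sizes $n_j$, and that their distinct values lie in $\mathrm dx$. For a species sampling model, it is the exchangeable partition probability function times $P_0^k$. The $M_{\mathbf n}$ determine the law of $\tilde P$, and are invariant under joint permutations of $\mathbf n$ and $x$. With $\mathbf e_j$ the $j$th unit vector, they obey the addition rule

$$M_{\mathbf n}(\mathrm dx)=\sum_{j=1}^kM_{\mathbf n+\mathbf e_j}(\mathrm dx)+M_{\mathbf n,1}(\mathrm dx\times\mathbb X). \tag{2.2}$$

The predictive probability of $X_j^*$ is $\mathrm dM_{\mathbf n+\mathbf e_j}/\mathrm dM_{\mathbf n}$. The restriction of the predictive distribution to unobserved values is the kernel $M_{\mathbf n,1}(\mathrm dx,\mathrm dy)/M_{\mathbf n}(\mathrm dx)$.

### 2.1. Priors that ignore abundant values

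Let $(r_n)$ be a sequence of positive integers, and let $\mathbf n\wedge r$ have entries $\min(n_j,r)$.

**Definition 1.** $\tilde P$ *ignores abundant values at level* $(r_n)$ if there is a kernel $g_0$ such that, for all $\mathbf n$ and with $n=|\mathbf n|$,

$$M_{\mathbf n,1}(\mathrm dx,\mathrm dy)=M_{\mathbf n}(\mathrm dx)\,g_0(n,x,\mathbf n\wedge r_n;\mathrm dy). \tag{2.3}$$

The dependence on $n$, on the locations and on the small frequencies is arbitrary, and nothing is assumed about the predictive masses of the observed values.

Every prior on two-point distributions satisfies (2.3), whatever the law of the masses. Some non-degeneracy is therefore needed, and we use

$$M_{2,2}\ \text{ is absolutely continuous with respect to }\ M_{2,2,2}(\,\cdot\times\mathbb X). \tag{N}$$

In words, two repeated values never rule out a third atom. This holds if $\tilde P$ has at least three atoms almost surely. For a species sampling model, at least three atoms with positive probability are enough.

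### 2.2. Gibbs-type priors with an index function

Let $\sigma:\mathbb X\to(-\infty,1)$ be measurable.

**Definition 2.** $\tilde P$ is *of Gibbs-type with index* $\sigma$ if, for all $a,b\ge2$ and all vectors $\mathbf m$, possibly empty,

$$(b-\sigma(x_2))\,M_{a+1,b,\mathbf m}=(a-\sigma(x_1))\,M_{a,b+1,\mathbf m}. \tag{2.4}$$

Thus the predictive masses of the values seen at least twice are proportional to $n_j-\sigma(X_j^*)$.

We translate (2.4) into a property of the masses. The Campbell measure $C_k$ is given by

$$\int G(x,v,\xi)\,\mathrm dC_k=\mathbb E\sum_xG\big(x,(\tilde P\{x_1\},\dots,\tilde P\{x_k\}),\tilde P^x\big),$$

where $x$ runs over the $k$-tuples of distinct atoms of $\tilde P$. We always write $s=1-|\xi|=v_1+\dots+v_k$. Let $\lambda_s$ be the measure $\mathrm dv_1\cdots\mathrm dv_{k-1}$ on $\{v_j>0,\ \sum v_j=s\}$, a unit mass if $k=1$. Put $\xi_{\mathbf m}(\mathrm dy)=\prod_i\xi\{y_i\}^{m_i-1}\xi(\mathrm dy_i)$ on tuples of distinct points. Then

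$$M_{\mathbf n,\mathbf m}(\mathrm dx,\mathrm dy)=\int\prod_{j=1}^kv_j^{n_j}\ \xi_{\mathbf m}(\mathrm dy)\,C_k(\mathrm dx,\mathrm dv,\mathrm d\xi) \tag{2.5}$$

when all $n_j\ge2$, and for every $\mathbf n$ when $\tilde P$ is discrete.

Splitting $\xi^{\otimes l}$ according to ties shows that each product $\xi(f_1)\cdots\xi(f_l)$, with bounded measurable $f_i$, is a sum of integrals against the $\xi_{\mathbf m}$. We call such a product, times a bounded measurable function of $x$, a *polynomial*. By the monotone class theorem, polynomials determine finite measures in $(x,\xi)$.

**Lemma 1.** *Let $k\ge2$, and let $\sigma_1,\dots,\sigma_k<2$ be measurable real functions on a Borel set $E\subset\mathbb X^k$. On $\{x\in E\}$ the following are equivalent.*

*(a) For each $\mathbf m$, the measure $M_{\mathbf n,\mathbf m}/\prod_j(2-\sigma_j)_{n_j-2}$ depends on $\mathbf n\in\{2,3,\dots\}^k$ only through $|\mathbf n|$.*

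*(b) The $\sigma_j$ are less than one $C_k$-a.e. and, for a $\sigma$-finite measure $N_k$,*

$$C_k(\mathrm dx,\mathrm dv,\mathrm d\xi)=N_k(\mathrm dx,\mathrm d\xi)\prod_{j=1}^k\frac{v_j^{-1-\sigma_j}}{\Gamma(1-\sigma_j)}\ \lambda_s(\mathrm dv). \tag{2.6}$$

**Proof.** The Dirichlet integral shows that (b) implies (a). Assume (a), and work under the finite measure $\prod_jv_j^2\,C_k$. By (2.5) and the remark on polynomials, the conditional moment of $\prod_jv_j^{l_j}$ given $(x,\xi)$ has the form $\gamma_{l}(x,\xi)\prod_j(2-\sigma_j)_{l_j}$, where $l=\sum l_j$. Expanding $s^l=(\sum v_j)^l$ gives $\gamma_l=s^l/(2k-\sum\sigma_j)_l$. Hence, given $(x,\xi)$, the vector $v/s$ is Dirichlet with parameters $2-\sigma_j$. Since $\prod_jv_j\,C_k$ is also finite, $1/\prod_jv_j$ is conditionally integrable, which forces $\sigma_j<1$. Division by $\prod_jv_j^2$ yields (2.6). ∎

Two vectors in $\{2,3,\dots\}^k$ with the same sum are linked by transfers of one unit between coordinates. Hence $\tilde P$ is of Gibbs-type if and only if (2.6) holds for $k=2$ with $\sigma_j=\sigma(x_j)$, and then it holds for all $k$, the case $k=1$ being trivial. The measures $N_k$ are unique and symmetric in $x$.

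Put $S=\sum_j\sigma(x_j)$ and

$$\rho_x(v)=\frac{v^{-1-\sigma(x)}}{\Gamma(1-\sigma(x))},\qquad I_z(v)=\frac{v^{z-1}}{\Gamma(z)}\quad(z>0).$$

Then $I_z*I_{z'}=I_{z+z'}$ and $v^m\rho_x(v)=(1-\sigma(x))_{m-1}I_{m-\sigma(x)}(v)$. If $\sigma(x)<0$, then also $|\sigma(x)|\rho_x=I_{-\sigma(x)}$. For a discrete Gibbs-type prior, (2.5) and (2.6) give

$$M_{\mathbf n}(\mathrm dx)=V_{|\mathbf n|}(\mathrm dx)\prod_{j=1}^k(1-\sigma(x_j))_{n_j-1},\qquad V_n(\mathrm dx)=\int I_{n-S}(s)\,N_k(\mathrm dx,\mathrm d\xi). \tag{2.7}$$

This yields (1.2), with $g_0=V_{n+1}(\mathrm dx,\mathrm dy)/V_n(\mathrm dx)$ and $g_1=\mathrm dV_{n+1}/\mathrm dV_n$. Taking $\mathbf n=(1,\dots,1)$ we also obtain

$$\int I_{k-S}(s)\,\mathrm dN_k\le1. \tag{2.8}$$

### 2.3. Conditioned generalized gamma measures

Call a finite measure $H=H_++H_-$ *admissible* if

- $H_+$ is non-atomic and concentrated on $\{\sigma\ge0\}$;
- $H_-=\sum_{x\in F}|\sigma(x)|\delta_x$ for a countable set $F\subset\{\sigma<0\}$.

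Let $\mathscr H_\sigma$ be the set of admissible measures that are non-zero and not concentrated on a single point.

For admissible $H$, let $\tilde\mu_H$ be the completely random measure with Poisson intensity $\mathrm e^{-v}\rho_x(v)\,\mathrm dv\,H_+(\mathrm dx)$ and with independent gamma masses, of shape $|\sigma(x)|$ and unit rate, at the points of $F$. Its total mass $T$ has mean $|H|$. The Poisson part is a generalized gamma measure (Brix (1999)) with variable index, as in the multistable subordinators of Molchanov and Ralchenko (2015).

Set $\Lambda_H(\mathrm d\xi)=\mathrm e^{|\xi|}\,\mathbb P[\tilde\mu_H\in\mathrm d\xi]$. The Mecke equation (Last and Penrose (2018), Theorem 4.1) on $\{\sigma\ge0\}$, and the form of the gamma density on $F$, combine into

$$\int\Lambda_H(\mathrm d\xi)\sum_yG(y,\xi\{y\},\xi^y)=\int H(\mathrm dy)\int_0^\infty\rho_y(w)\,\mathrm dw\int\Lambda_{H^y}(\mathrm d\eta)\,G(y,w,\eta), \tag{2.9}$$

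for $G\ge0$, the sum being over the atoms of $\xi$.

Let $h_H(\mathrm dt)=\mathrm e^t\,\mathbb P[T\in\mathrm dt]$, which charges every interval $[0,a)$. Write $\sigma^+=\max(\sigma,0)$, and put

$$\kappa_H=\int I_{1-\sigma^+(y)}\,H(\mathrm dy),\qquad\psi_\alpha(u)=\int_0^\infty(1-\mathrm e^{-uv})\frac{\mathrm e^{-v}v^{-1-\alpha}}{\Gamma(1-\alpha)}\,\mathrm dv=\frac{(1+u)^\alpha-1}{\alpha},$$

with $\psi_0(u)=\log(1+u)$. For $u\ge1$, the Laplace transforms of $h_H$ and $\kappa_H$ satisfy

$$\hat h_H(u)=\exp\Big\{-\int\psi_{\sigma^+(y)}(u-1)\,H(\mathrm dy)\Big\},\qquad-\frac{\hat h_H'(u)}{\hat h_H(u)}=\hat\kappa_H(u)=\int u^{\sigma^+(y)-1}H(\mathrm dy). \tag{2.10}$$

Moreover, $h_H=I_{-\sigma(y)}*h_{H^y}$ for $y\in F$.

**Definition 3.** For $H\in\mathscr H_\sigma$, the *bridge* $\mathscr B_H$ is the law given by

$$\int G\,\mathrm d\mathscr B_H=\frac1{\omega_H}\int H(\mathrm dy)\int_{|\eta|<1}w\rho_y(w)\,G(\eta+w\delta_y)\,\Lambda_{H^y}(\mathrm d\eta),\qquad w=1-|\eta|, \tag{2.11}$$

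where $\omega_H=\int_{[0,1)}\kappa_H(1-t)\,h_H(\mathrm dt)$ is the normalizing constant.

This is the size-biased description of Perman, Pitman and Yor (1992). By (2.9), the same formula with $t$ in place of $1$ is, for almost every $t$, the law of $\tilde\mu_H$ given $T=t$. Thus $\mathscr B_H$ is $\tilde\mu_H$ conditioned to be a probability measure. If $H$ lives on $\{\sigma\le0\}$, it is the Dirichlet process with parameter $H$. If $\sigma\in(0,1)$ is constant and $H=\sigma t^{-\sigma}P_0$, it is the normalized $\sigma$-stable process conditioned on total mass $t$.

**Lemma 2.** *One has $0<\omega_H<\infty$. The bridge is discrete, has at least two atoms, and its atoms in $\{\sigma<0\}$ are the points of $F$. It is of Gibbs-type with index $\sigma$ and, on distinct $x_1,\dots,x_k$ and $|\xi|<1$,*

$$N_k(\mathrm dx,\mathrm d\xi)=\omega_H^{-1}H^k(\mathrm dx)\,\Lambda_{H^x}(\mathrm d\xi). \tag{2.12}$$

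**Proof.** Positivity is clear. If $H\{\sigma>0\}=0$, then $\kappa_H$ is constant and $\omega_H<\infty$. Otherwise $H\{\varepsilon\le\sigma\le1-\varepsilon\}>0$ for some $\varepsilon>0$. Then $|\mathbb E\,\mathrm e^{\mathrm i\zeta T}|=O(\mathrm e^{-c|\zeta|^\varepsilon})$ for some $c>0$, so $T$ has a bounded density. Since $\int_0^1\kappa_H\le2|H|$, again $\omega_H<\infty$. The statements about atoms follow from (2.11), because $\rho_y$ is not integrable when $\sigma(y)\ge0$.

To compute $C_k$, distinguish whether the atom $y$ in (2.11) is one of the $x_j$. If $y=x_j$, remove the other $k-1$ atoms by (2.9). This gives $v_j$ times the right side of (2.6), with $N_k$ as in (2.12). If $y$ is none of them, remove all $k$ atoms by (2.9), take $w$ as a variable in place of $v_k$, and apply (2.9) backwards to $y$. This gives the same expression times $\sum_y\xi\{y\}=|\xi|$. The factors add up to $v_1+\dots+v_k+|\xi|=1$. ∎

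### 2.4. NRMIs

By an NRMI we mean $\tilde\mu/|\tilde\mu|$, where $\tilde\mu$ is a completely random measure without drift or fixed atoms. Its Poisson intensity is $\nu(\mathrm dv,\mathrm dx)=\nu_x(\mathrm dv)P_0(\mathrm dx)$, with $P_0$ a non-atomic probability and, without loss of generality, $\nu_x\neq0$. We require that $\nu$ have infinite mass and that $\psi(u)=\int(1-\mathrm e^{-uv})\,\mathrm d\nu$ be finite. There are then infinitely many atoms, so (N) holds. With $\tau_m(u|x)=\int v^m\mathrm e^{-uv}\nu_x(\mathrm dv)$ and $n=|\mathbf n|$, James, Lijoi and Prünster (2009) show that

$$M_{\mathbf n}(\mathrm dx)=\frac{P_0^k(\mathrm dx)}{\Gamma(n)}\int_0^\infty u^{n-1}\mathrm e^{-\psi(u)}\prod_{j=1}^k\tau_{n_j}(u|x_j)\,\mathrm du. \tag{2.13}$$

## 3. Characterization of Priors that Ignore Abundant Values

We begin with the representation of the priors in Definition 2. Realizations with fewer than two atoms contribute nothing to (2.4), so their law is unconstrained and we leave them aside. Put $d_n(x)=1/\psi_{\sigma(x)}(n)$ if $\sigma(x)\ge0$, and $d_n(x)=|\sigma(x)|$ otherwise.

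**Proposition 1.** *Let $\sigma:\mathbb X\to(-\infty,1)$ be measurable, and let $\tilde P$ have at least two atoms almost surely. Then $\tilde P$ is of Gibbs-type with index $\sigma$ if and only if*

$$\tilde P=\tilde D+(1-|\tilde D|)\,\tilde Q, \tag{3.1}$$

*where $\tilde D$ is a random non-atomic measure with $|\tilde D|<1$ and, for some random element $\tilde H$ of $\mathscr H_\sigma$, the law of $\tilde Q$ given $(\tilde D,\tilde H)$ is $\mathscr B_{\tilde H}$. The law of $(\tilde D,\tilde H)$ is unique. If $\tilde P$ is discrete and $K_n$ is the number of distinct values among $X_1,\dots,X_n$, then, for every $A\in\mathscr X$,*

$$\sum_{j=1}^{K_n}d_n(X_j^*)\,\delta_{X_j^*}(A)\longrightarrow\tilde H(A)\quad\text{in probability}. \tag{3.2}$$

The proof is given in the Appendix.

**Remark 1.** Let $\tilde P$ be a discrete species sampling model and let $\sigma$ be constant. If $\sigma\ge0$, then $K_n\to\infty$, and (3.2) forces $\tilde H$ to be a multiple of $P_0$. One obtains mixtures of Dirichlet processes for $\sigma=0$, and stable Poisson–Kingman models for $\sigma>0$. If $\sigma<0$, the set $F$ is finite and the masses are symmetric Dirichlet. This is Theorem 12 of Gnedin and Pitman (2005) for finite $\sigma$, apart from the two trivial partitions.

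Outside species sampling models, the two signs of $\sigma$ behave very differently. For constant $\sigma<0$, any finite point process with at least two points may serve as $F$. This gives the repulsive and attractive priors with gamma weights of Beraha, Argiento, Camerlenghi and Guglielmi (2025). For constant $\sigma\ge0$, (2.12) shows that the distinct values from a discrete prior are i.i.d. given $\tilde H$, so no other kind of interaction is possible. For variable $\sigma$, (3.2) shows that the number of species may be finite in one region, logarithmic in a second, and a power of $n$ in a third.

The next result shows that Definition 2 is essentially forced by Definition 1.

**Proposition 2.** *Let $\tilde P$ satisfy* (N). *The following are equivalent.*

*(i) $\tilde P$ ignores abundant values at some level $(r_n)$ with $n-2r_n\to\infty$.*

*(ii) $\tilde P$ ignores abundant values at the level $r_n\equiv2$.*

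*(iii) There are a symmetric Borel set $E\subset\mathbb X^2$ and measurable functions $\sigma:E\to(-\infty,1)$ and $q:E^c\to(0,\infty)$ with the following property. Almost surely, if $x$ and $y$ have been observed $a\ge2$ and $b\ge2$ times, the ratio of their predictive probabilities is*

$$\frac{a-\sigma(x,y)}{b-\sigma(y,x)}\quad\text{if }(x,y)\in E,\qquad q(x,y)\quad\text{if }(x,y)\notin E. \tag{3.3}$$

*When these conditions hold, almost every realization with at least two atoms is of one of two kinds.*

*(A) No pair of distinct atoms lies in $E$, and $\tilde P\{x\}=q(x,y)\tilde P\{y\}$ for every such pair.*

*(B) Every pair of distinct atoms lies in $E$, and $\sigma(x,y)$ is the same for all atoms $y\ne x$.*

*Given* (B), *mark each atom $x$ with this common value, and the diffuse part with zero. The resulting random probability measure on $\mathbb X\times(-\infty,1)$ is of Gibbs-type, with the mark as index, and so has the form* (3.1). *Finally, if $\tilde P$ is discrete, (i)–(iii) are also equivalent to ignoring abundant values at the level $r_n\equiv1$.*

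**Proof.** Clearly (ii) implies (i). Assume (i). By (2.5), for fixed $\mathbf m$ the measures $M_{a,b,\mathbf m}$, $a,b\ge2$, are mutually equivalent. Set

$$R_{a,b}(x_1,x_2)=\frac{\mathrm dM_{a+1,b}}{\mathrm dM_{a,b+1}}\in(0,\infty).$$

Call an array of finite signed measures $(A_{a,b})_{a,b\ge2}$ on $\mathbb X^2\times\mathbb X^l$ *neutral* if

$$A_{a+1,b}=R_{a,b}(x_1,x_2)\,A_{a,b+1}\qquad\text{for all }a,b\ge2. \tag{3.4}$$

Call $\mathbf m$ neutral if $(M_{a,b,\mathbf m})_{a,b}$ is. Neutrality is preserved by linear combinations and by integrating out the last coordinate when $l\geq 1$. The empty vector is neutral. We show that all vectors are.

*Step 1: if $\mathbf m$ is neutral, so is $(\mathbf m,1)$.* Fix $a,b\ge2$. The vectors $(a+t+1,b+t,\mathbf m)$ and $(a+t,b+t+1,\mathbf m)$ have the same sum $n$, and $n-2\min(a+t,b+t)$ does not depend on $t$. Since $n-2r_n\to\infty$, their first two entries are at least $r_n$ for all large $t$. The kernel in (2.3) is then the same for both vectors, and so

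$$M_{a+t+1,b+t,\mathbf m,1}=R_{a+t,b+t}\,M_{a+t,b+t+1,\mathbf m,1}\qquad\text{for all large }t.$$

Let $f_t^+$ and $f_t^-$ be the densities of $M_{a+t+1,b+t,\mathbf m,1}$ and $M_{a+t,b+t+1,\mathbf m,1}$ with respect to $M_{2,2,\mathbf m,1}$. Let $p_t^+$ and $p_t^-$ be those of $M_{a+t+1,b+t}$ and $M_{a+t,b+t+1}$ with respect to $M_{2,2}$. The last display says that $f_t^+p_t^-=f_t^-p_t^+$ almost everywhere, for all large $t$.

By (2.5), each of the four densities is a conditional expectation of $(v_1v_2)^t$ times a fixed monomial in $v_1,v_2$. As a function of $t$, it is therefore the moment sequence of a finite measure on $(0,1]$. The same is true of a product of two of them, by multiplicative convolution. Two finite measures on $(0,1]$ whose moments agree from some order on are equal, by the Weierstrass theorem. Hence the identity also holds at $t=0$, which is the claim.

*Step 2: an equation for $R$.* For a neutral array $A$, put $A'_{a,b}=A_{a+1,b}+A_{a,b+1}$. Then

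$$A'_{a+1,b}=(R_{a+1,b}+1)A_{a+1,b+1},\qquad A'_{a,b+1}=(1+1/R_{a,b+1})A_{a+1,b+1}.$$

Take $A_{a,b}=M_{a,b}$. By (2.2), $A'_{a,b}=M_{a,b}-M_{a,b,1}(\,\cdot\times\mathbb X)$, which is neutral by Step 1. Therefore, $M_{2,2}$-a.e.,

$$R_{a+1,b}+1=R_{a,b}\,(1+1/R_{a,b+1}). \tag{3.5}$$

In turn, (3.5) shows that $A'$ is neutral whenever $A_{a,b}=M_{a,b,\mathbf m}$ with $\mathbf m$ neutral.

*Step 3: all vectors are neutral.* Suppose this is known for length $l-1$. By Step 1, $(\mathbf m,1)$ is neutral for all $\mathbf m$ of that length. Suppose that $(\mathbf m,t)$ is neutral for all such $\mathbf m$. The addition rule gives

$$M_{a,b,\mathbf m,t+1}=M_{a,b,\mathbf m,t}-\big(M_{a+1,b,\mathbf m,t}+M_{a,b+1,\mathbf m,t}\big)-\sum_iM_{a,b,\mathbf m+\mathbf e_i,t}-M_{a,b,\mathbf m,t,1}(\,\cdot\times\mathbb X).$$

The first and third terms on the right are neutral by hypothesis, the second by Step 2, and the fourth by Step 1. Induction on $t$, and then on $l$, proves the claim.

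*Step 4: the form of $R$.* Let $f_{a,b,c}>0$ be the density of $M_{a,b,c}$ with respect to $M_{2,2,2}$, for $a,b,c\geq 2$. Put $w_i(a)=R_{a,2}(x_i,x_3)$ for $i=1,2$. By Step 3 and symmetry, $M_{2,2,2}$-a.e.,

$$R_{a,b}(x_1,x_2)=\frac{f_{a+1,b,2}}{f_{a,b+1,2}}=\frac{f_{a+1,b,2}/f_{a,b,3}}{f_{a,b+1,2}/f_{a,b,3}}=\frac{w_1(a)}{w_2(b)}.$$

Substitution in (3.5) gives $w_1(a+1)-w_1(a)=w_2(b+1)-w_2(b)$. As in Lemma 2 of Gnedin and Pitman (2005), $w_1$ and $w_2$ are thus arithmetic progressions with a common step, which is non-negative because they are positive.

By (N), for $M_{2,2}$-almost every pair, either $R_{a,b}$ is free of $(a,b)$, or $R_{a,b}=(a-\sigma_1)/(b-\sigma_2)$ with $\sigma_1,\sigma_2<2$. Let $q=R_{2,2}$ in the first case. Let $E$ be the set of pairs of the second kind, and put $\sigma(x_1,x_2)=\sigma_1$ on $E$. Since $R_{a,b}(x_1,x_2)=1/R_{b,a}(x_2,x_1)$, we may take $E$ symmetric, and $\sigma_2=\sigma(x_2,x_1)$. By Step 3, Lemma 1 applies on $E$ with $k=2$. It gives $\sigma<1$ and the factorization (2.6). Together with Step 3, this proves (iii).

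*Step 5: the two kinds of realization.* On $E^c$ we have $M_{4,2}-2qM_{3,3}+q^2M_{2,4}=0$. By (2.5), the measure $v_1^2v_2^2(v_1-qv_2)^2C_2$ vanishes there, so $v_1=qv_2$.

Next, the ratio $R_{3,2}/R_{2,2}$ equals $1$ on $E^c$ and $1+1/(2-\sigma)$ on $E$. By Step 4, it takes the same value $w_1(3)/w_1(2)$ at $(x_1,x_2)$ and at $(x_1,x_3)$, for $M_{2,2,2}$-almost all triples. This means that it does so, almost surely, for all triples of distinct atoms. As $E$ is symmetric, (A) or (B) holds.

In case (B), the marks of $x_1$, of $x_2$ and of the atoms of $\xi$ are functions of $(x,\xi)$. Marking therefore preserves (2.6) for $k=2$, and the marked measure is of Gibbs-type.

*Step 6: (iii) implies (ii).* Suppose that $|\mathbf n|=|\mathbf n'|$ and $\mathbf n\wedge2=\mathbf n'\wedge2$. The two vectors are linked by unit transfers among coordinates that remain at least $2$. By (iii), $M_{\mathbf n'}=\varphi M_{\mathbf n}$ and $M_{\mathbf n',1}=\varphi M_{\mathbf n,1}$ with the same positive function $\varphi(x)$. So one kernel serves for both in (2.3).

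If $\tilde P$ is discrete, (2.5) holds for all $\mathbf n$. The form of $C_2$ found in Steps 4 and 5 then gives (3.3) for all $a,b\ge1$, and the same argument applies at level $1$. Conversely, level $1$ is an instance of (i). ∎

Under (N), a prior whose predictions about unobserved values depend on frequencies in any way other than through $n$ and the set of singletons must therefore be sensitive to the frequencies of values that each fill $49\%$ of the sample. For a discrete prior, even the singletons cannot matter unless such frequencies do.

**Remark 2.** Suppose that $M_{2,2,2}$ is equivalent to $M_2^{\otimes3}$ on distinct triples, as it is for NRMIs and for species sampling models with $M_{2,2,2}\neq0$. Then Step 5 and Fubini's theorem show that only one of (A) and (B) occurs, and that $\sigma(x,y)$ depends on $x$ alone. In general the second argument is needed. For instance, draw a random line in the plane, and put on it a discrete Gibbs-type prior whose constant index depends on the slope. For species sampling models, $q=1$ by symmetry, and (A) is the case of equal masses, or $\sigma=-\infty$.

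**Remark 3.** The proposition fails whenever $n-2r_n\le L$ for all $n$ and some integer $L\geq0$. Two different vectors with the same length, sum and truncation have at least two entries not smaller than $r_n$, and hence length at most $L+2$. So (2.3) constrains only the $M_{\mathbf n}$ of length at most $L+3$.

Put $p=L+4$ and $g(t)=6t(1-t)-1$. Take $2p$ i.i.d. atoms from a non-atomic law, with independent masses having the density

$$1+\prod_{i=1}^pg\Big(\frac{v_{2i-1}}{v_{2i-1}+v_{2i}}\Big)$$

with respect to the uniform law on the simplex. Under the uniform law the $p$ ratios are i.i.d. uniform and independent of the pair sums, and $\int_0^1g=0$. A monomial in at most $p-1$ masses misses one pair, so its mean is the same as under the uniform law. Hence (2.3) holds, and $R_{a,b}=(a+1)/(b+1)$.

If (iii) held, the index would be $-1$, and Proposition 1 would make the ranked masses those of the uniform law. But the mean of $v_1\cdots v_{2p}$ has changed, because $\int_0^1t(1-t)g(t)\,\mathrm dt=1/30$.

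We finally return to the question of Lijoi, Prünster and Walker (2008), now under the weaker hypothesis of Definition 1.

**Proposition 3.** *Let $\tilde P$ be an NRMI as in Section 2.4, and let $r_n$ satisfy $n-2r_n\to\infty$. Then $\tilde P$ ignores abundant values at level $(r_n)$ if and only if either $\nu_x$ is concentrated on one point for $P_0$-almost every $x$, or*

$$\nu(\mathrm dv,\mathrm dx)=\frac{\mathrm e^{-\tau v}\,v^{-1-\sigma(x)}}{\Gamma(1-\sigma(x))}\,\mathrm dv\,H(\mathrm dx) \tag{3.6}$$

*for a measurable $\sigma<1$, a constant $\tau\ge0$ and a non-atomic $\sigma$-finite measure $H$. In the second case $\tilde P$ is of Gibbs-type with index $\sigma$.*

**Proof.** Under (3.6), formula (2.13) takes the form (2.7), with

$$V_n(\mathrm dx)=\frac{H^k(\mathrm dx)}{\Gamma(n)}\int_0^\infty u^{n-1}(u+\tau)^{S-n}\mathrm e^{-\psi(u)}\,\mathrm du. \tag{3.7}$$

If the jump size is a function of the location, (3.3) holds with $E$ empty. In both cases $\tilde P$ is discrete, so by Proposition 2 it ignores abundant values at level $1$, and hence at every level.

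Conversely, by Step 3 above, all vectors are neutral. Fix $a,b\ge2$. For $x=(x_1,x_2)$ and a Borel set $B$ on which $R_{a,b}$ is bounded, put

$$\Delta_x(u)=\tau_{a+1}(u|x_1)\tau_b(u|x_2)-R_{a,b}(x)\,\tau_a(u|x_1)\tau_{b+1}(u|x_2),\qquad\Delta_B=\int_B\Delta_x\,P_0^2(\mathrm dx).$$

Neutrality of $(a+1,b)$ and of $(a,b+1)$ shows that the signed measure

$$\big(M_{a+1,b,a+1,b}-R_{a,b}(x)M_{a,b+1,a+1,b}\big)-R_{a,b}(y)\big(M_{a+1,b,a,b+1}-R_{a,b}(x)M_{a,b+1,a,b+1}\big)$$

vanishes on $B\times B$. By (2.13), this says that

$$\int_0^\infty u^{2a+2b+1}\mathrm e^{-\psi(u)}\Delta_B(u)^2\,\mathrm du=0.$$

Hence $\Delta_B\equiv0$. Since $B$ is arbitrary and $\Delta_x$ is continuous in $u$, we have $\Delta_x\equiv0$ for almost every $x$.

Write $l_a(u|x)=\tau_{a+1}(u|x)/\tau_a(u|x)$. Fixing a typical $x_2$ and $b=2$, we find that $l_a(u|x)=w_x(a)\,l(u)$ for all $a\ge2$ and almost every $x\in\mathbb X$, with one positive function $l$. We now argue with a differential equation, as in Lijoi, Prünster and Walker (2008). From $\tau_a'=-\tau_{a+1}$ we get $l_a'=-l_a(l_{a+1}-l_a)$, that is,

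$$l'=-c\,l^2,\qquad c=w_x(a+1)-w_x(a).$$

Thus $c$ depends neither on $a$ nor on $x$, and $c\ge0$ because $w_x$ is positive.

If $c=0$, then $\tau_4\tau_2=\tau_3^2$. This is equality in the Cauchy–Schwarz inequality, so $\nu_x$ is concentrated on one point. If $c>0$, then $1/l(u)=c(u+\tau)$ with $\tau\ge0$. Put $\sigma(x)=2-w_x(2)/c$. Then $-\tau_2'/\tau_2=(2-\sigma(x))/(u+\tau)$, so $\tau_2(u|x)$ is proportional to $(u+\tau)^{\sigma(x)-2}$. Laplace inversion shows that $\nu_x(\mathrm dv)$ is proportional to $\mathrm e^{-\tau v}v^{-1-\sigma(x)}\mathrm dv$. Finiteness of $\psi$ forces $\sigma(x)<1$. ∎

For a homogeneous NRMI the first alternative cannot occur, and (3.6) is the generalized gamma intensity. In general the index may vary freely, subject to the conditions of Section 2.4, whereas the tilting parameter $\tau$ must be constant. These priors are no harder to use than the homogeneous one. By (3.7), prediction involves only one-dimensional integrals in $u$, in which the sum $S$ of the observed indices takes the place of $k\sigma$.

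## 4. Appendix: Proof of Proposition 1

We first outline the argument. A law of large numbers for the small atoms produces a measure $\tilde H$ that does not change when finitely many masses are altered. Conditioning on $\tilde H$ then preserves the Gibbs property, and makes the locations enter $N_k$ through a product measure. What remains unknown is the distribution of $|\xi|$. It solves the integral equation of an infinitely divisible law, a version of which appears in the Appendix of Lijoi, Prünster and Walker (2008), and we show that the solution is unique up to a factor. Recovering an intensity from Campbell measures in this way is in the spirit of the theory of conditional intensities (Kallenberg (1978)).

By the Borel isomorphism theorem, we may take $\mathbb X$ to be a Borel subset of $[0,1]$, and we set $\sigma=0$ outside it.

The measure $\prod_j\rho_{x_j}(v_j)\lambda_s(\mathrm dv)$ is homogeneous under scaling. So (2.6) is preserved when the discrete part is rescaled by a function of the diffuse part, and when the diffuse part is added or removed. Also, (2.4) is preserved by mixing. Sufficiency thus follows from Lemma 2.

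From now on $\tilde P$ is of Gibbs-type, $\tilde D$ is its diffuse part, and $\tilde Q$ is defined by (3.1). By the same remark, $\tilde Q$ is of Gibbs-type.

*Step 1: conditioning.* Let $Y$ be a measurable function of $\tilde P$, with values in a standard Borel space. Suppose that $Y$ is unchanged when mass is moved between two atoms, both remaining positive. We claim that $\tilde Q$ given $Y$ is almost surely of Gibbs-type.

Reweighting the law of $\tilde P$ by a bounded function $g(Y)\ge0$ multiplies $C_2$ by a function of $(x,\xi)$. It therefore preserves (2.6), both for $\tilde P$ and for $\tilde Q$. Now divide (2.4) by $(2-\sigma(x_1))(2-\sigma(x_2))$, and evaluate it on a countable generating $\pi$-system. The Gibbs property becomes a countable family of identities $\mathbb E\,\Psi_i(\tilde Q)=0$ with bounded $\Psi_i$. We have just seen that $\mathbb E[\Psi_i(\tilde Q)g(Y)]=0$ for every $g$. Hence $\mathbb E[\Psi_i(\tilde Q)\mid Y]=0$ for all $i$, almost surely.

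*Step 2: a law of large numbers.* This step applies to any discrete Gibbs-type $\tilde Q$, with measures $N_k$. For $G\ge0$,

$$\int N_k(\mathrm dx,\mathrm d\xi)\sum_yG(x,y,\xi\{y\},\xi^y)=\int N_{k+1}(\mathrm dx,\mathrm dy,\mathrm d\eta)\int_0^{1-|\eta|}G(x,y,w,\eta)\rho_y(w)\,\mathrm dw. \tag{4.1}$$

To see this, multiply $G$ by $v_1\cdots v_k/I_{k-S}(v_1+\dots+v_k)$, and compute the expected sum over $k+1$ distinct atoms once with $C_k$ and once with $C_{k+1}$.

Let $\tilde H_-=\sum|\sigma(y)|\delta_y$, the sum being over the atoms of $\tilde Q$ with $\sigma(y)<0$. By (2.6) and (2.8),

$$\mathbb E\sum_x\frac{\tilde Q\{x\}^2}{1-\sigma(x)}\,|\tilde H_-^x|=\int_{\sigma(y)<0}\big(I_{2-\sigma(x)}*I_{-\sigma(y)}\big)(s)\,\mathrm dN_2=\int_{\sigma(y)<0}I_{2-S}(s)\,\mathrm dN_2\le1.$$

So $\tilde H_-$ is almost surely finite.

For $\sigma(y)\ge0$ and $0<w\le1$, set

$$\phi_n(y,w)=\frac{1-(1-w)^n}{\psi_{\sigma(y)}(n)},\qquad\Theta_n(\xi)=\sum_{y:\,\sigma(y)\ge0}\phi_n(y,\xi\{y\})\,\delta_y.$$

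Then $\phi_n\le1/\log(1+n)$. Consider the measures $\pi_{n,y}(\mathrm dw)=\phi_n(y,w)\rho_y(w)\,\mathrm dw$ on $(0,1)$. We have

$$1-\mathrm e^{-nw}\le1-(1-w)^n\le\frac{1-\mathrm e^{-nw}}{1-\mathrm e^{-1}},$$

and for $w\le\delta$ the last denominator may be replaced by $1-\delta$. Compare with the integral defining $\psi_{\sigma(y)}(n)$, which tends to infinity. It follows that $\pi_{n,y}$ has mass at most $5$, and converges weakly to $\delta_0$.

Next put

$$W(x,s)=\frac{s^3\rho_x(s)}{(2-\sigma(x))^2}\quad(s>0),\qquad\mathbb L=W(x,s)\,N_1(\mathrm dx,\mathrm d\xi),$$

with $W=0$ for $s\le0$. The function $W$ is continuous and non-decreasing in $s$. The measure $\mathbb L$ is finite, and its image under $(x,\xi)\mapsto\xi+s\delta_x$ is equivalent to the law of $\tilde Q$.

By convexity, $\Gamma(\alpha+\delta)\le(1+\alpha)^2\Gamma(\alpha)$ for $\alpha>0$ and $0\le\delta\le2$. Hence $W(x_1,s)\le I_{k-S}(s)$ whenever $k\le3$ and $\sigma(x_j)\ge0$ for $j\ge2$. By (2.8), $W$ is integrable for $N_2$ and $N_3$ on these sets.

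Let $f$ be bounded and measurable, and let $\Phi$ be a polynomial. Write $\Theta_nf$ for the integral of $f$ against $\Theta_n(\xi)$. By (4.1),

$$\int\Phi\,\Theta_nf\,\mathrm d\mathbb L=\int_{\sigma(y)\ge0}f(y)\Big[\int W(x,1-|\eta|-w)\,\Phi(x,\eta+w\delta_y)\,\pi_{n,y}(\mathrm dw)\Big]N_2(\mathrm dx,\mathrm dy,\mathrm d\eta).$$

Dominated convergence gives

$$\int\Phi\,\Theta_nf\,\mathrm d\mathbb L\longrightarrow\int_{\sigma(y)\ge0}\Phi(x,\xi)f(y)W(x,s)\,\mathrm dN_2. \tag{4.2}$$

In the product $\Theta_nf\,\Theta_{n'}f$, the diagonal terms have $\mathbb L$-integral at most $5\|f\|_\infty^2/\log(1+n)$. Applying (4.1) twice to the other terms, we obtain, as $n,n'\to\infty$,

$$\int\Theta_nf\,\Theta_{n'}f\,\mathrm d\mathbb L\longrightarrow\int_{\sigma(y),\sigma(y')\ge0}f(y)f(y')W(x,s)\,\mathrm dN_3. \tag{4.3}$$

So $\Theta_nf$ is a Cauchy sequence in $L^2(\mathbb L)$. One atom contributes at most $\|f\|_\infty/\log(1+n)$ to it. Hence $\Theta_n(\tilde Q)f$ converges in probability.

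Using a countable dense subset of $C[0,1]$, choose a subsequence along which $\Theta_n(\tilde Q)$ converges weakly, almost surely. Let $\tilde H_+$ be the limit, defined as zero where it does not exist. Altering finitely many masses changes $\Theta_n$ by $O(1/\log n)$ in total variation, and so does not affect $\tilde H_+$. It does not affect $\tilde H_-$ either.

*Step 3: the locations.* By Step 1, we may condition on $Y=(\tilde D,\tilde H_+,\tilde H_-)$. We thus assume that $\tilde H_\pm=H_\pm$ are non-random, and must show that $H=H_++H_-$ lies in $\mathscr H_\sigma$ and that $\tilde Q$ has law $\mathscr B_H$. The atoms of $\tilde Q$ in $\{\sigma<0\}$ now form a fixed set $F$.

Apply Step 2 to the conditional law. For continuous $f$, the limit of $\Theta_nf$ in $L^2(\mathbb L)$ must be the constant $H_+(f)$. Then (4.2) gives the case $k=1$ of

$$N_{k+1}(\mathrm dx,\mathrm dy,\mathrm d\xi)\,\mathbb I\{\sigma(y)\ge0\}=N_k(\mathrm dx,\mathrm d\xi)\,H_+(\mathrm dy). \tag{4.4}$$

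To pass from $k$ to $k+1$, extract one more atom from $\xi$ on both sides by (4.1), and use the symmetry of $N_{k+2}$.

By (4.4), $H_+$ is concentrated on $\mathbb X\cap\{\sigma\ge0\}$. It is non-atomic, since $N_3$ does not charge $\{y=y'\}$ while $N_1\ne0$. So $H$ is admissible. Moreover, (4.2)–(4.4) show that $\Theta_nf\to H_+(f)$ in $L^2(\mathbb L)$ for every bounded measurable $f$.

*Step 4: the integral equation.* Let $m_k(\mathrm dx,\mathrm dt)$ be the image of $N_k$ under $t=|\xi|$. Let $A\subset\mathbb X^k$ be a Borel set of distinct tuples on which $H^x$ is constant, and on which $k-S$ stays in a compact subset of $(0,\infty)$. Countably many such sets cover all distinct tuples. By (2.8), $m=m_k(A,\cdot)$ is finite on compact subsets of $[0,1)$. All identities below are on $[0,1)$.

In (4.1), take $G=w\,\mathbb I_A(x)\,g(|\eta|+w)$ with arbitrary $g\ge0$. Since $\xi$ is discrete, this gives

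$$t\,m(\mathrm dt)=\int\big(I_{1-\sigma(y)}*m_{k+1}(A,\mathrm dy,\cdot)\big)(t)\,\mathrm dt.$$

On $\{\sigma(y)\ge0\}$ we have $m_{k+1}(A,\mathrm dy,\cdot)=H_+(\mathrm dy)\,m$, by (4.4). If $y\in F$ is not a coordinate of $x$, then $y$ is always an atom of $\xi$, and (4.1) gives

$$|\sigma(y)|\,m=I_{-\sigma(y)}*m_{k+1}(A,\{y\},\cdot). \tag{4.5}$$

Convolving (4.5) with $I_1$ and summing, we arrive at

$$t\,m(\mathrm dt)=(\kappa*m)(t)\,\mathrm dt,\qquad\kappa=\kappa_{H^x}. \tag{4.6}$$

We show that $m$ is a multiple of $h=h_{H^x}$. Fix $a<1$ and let $m_a$ be the restriction of $m$ to $[0,a]$. For $u\ge1$, (4.6) gives

$$-\hat m_a'(u)=\hat\kappa(u)\hat m_a(u)-\epsilon(u),\qquad\epsilon(u)=\int_a^\infty\mathrm e^{-ut}(\kappa*m_a)(t)\,\mathrm dt=O(\mathrm e^{-au}).$$

By (2.10), $(\hat m_a/\hat h)'=\epsilon/\hat h$. Also $\hat h\le1$, and $1/\hat h(u)=\mathrm e^{o(u)}$ because $\hat\kappa(u)\to0$. Hence there is a constant $c$ such that $\hat m_a(u)-c\hat h(u)=O(\mathrm e^{-bu})$ for every $b<a$.

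Consider the finite signed measure $\chi=\mathrm e^{-t}(m_a-ch)$. We use a classical inversion device of Phragmén. For $0<b'<b$, as $u\to\infty$,

$$\int\big(1-\exp\{-\mathrm e^{u(b'-t)}\}\big)\chi(\mathrm dt)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,\mathrm e^{jub'}\hat\chi(ju)\longrightarrow0.$$

The left side tends to $\chi[0,b')$ whenever $\chi\{b'\}=0$. So $m=ch$ on $[0,a)$. The constant does not depend on $a$, because $h$ charges every interval $[0,a)$.

*Step 5: identification.* By Step 4, $m_k(\mathrm dx,\mathrm dt)=c_k(\mathrm dx)\,h_{H^x}(\mathrm dt)$ for symmetric $\sigma$-finite measures $c_k$ on distinct tuples. From (4.4), (4.5) and the relation $h_{H^x}=I_{-\sigma(y)}*h_{H^{(x,y)}}$, we obtain

$$c_{k+1}(\mathrm dx,\mathrm dy)=c_k(\mathrm dx)\,H^x(\mathrm dy).$$

Symmetry of $c_2$ then gives $c_1(A)H(B)=c_1(B)H(A)$ for all disjoint $A$ and $B$. Since $\tilde Q$ has at least two atoms, $c_2\ne0$, and this common value is positive and finite for some such pair. In particular $H\in\mathscr H_\sigma$. Comparing sets disjoint from $A$ with $A$, and subsets of $A$ with $B$, we find that $c_1=cH$ for a constant $c$. Thus $c_k=cH^k$ on distinct tuples, and (2.7) becomes

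$$V_n(\mathrm dx)=c\,H^k(\mathrm dx)\int_{[0,1)}I_{n-S}(1-t)\,h_{H^x}(\mathrm dt).$$

By (2.12), the weights of $\mathscr B_H$ have the same form. In both cases the constant is fixed by $V_1(\mathbb X)=1$. So all the $M_{\mathbf n}$ agree, and $\tilde Q$ has law $\mathscr B_H$. This proves (3.1), with $\tilde H=\tilde H_++\tilde H_-$.

*Step 6: uniqueness and convergence.* Under $\mathscr B_H$, (2.12) implies (4.4), so $\Theta_n(\tilde Q)f\to H_+(f)$ in probability, and the atoms of negative index are the points of $F$. In any representation (3.1), therefore, $\tilde D$ and $\tilde H$ are almost surely the functions of $\tilde P$ constructed above. Their joint law is thus unique.

Let now $\tilde P=\tilde Q$ be discrete. The terms of (3.2) with $\sigma(X_j^*)<0$ increase to $\tilde H_-(A)$, because every atom is eventually observed. Given $\tilde Q$, the sum of the other terms has mean $\Theta_n(\tilde Q)(A)$. The events that two given atoms are observed are negatively correlated, since $(1-w-w')^n\le(1-w)^n(1-w')^n$. So the conditional variance is at most $\Theta_n(\tilde Q)(A)/\log(1+n)$. As $\Theta_n(\tilde Q)(A)\to\tilde H_+(A)$ in probability, (3.2) follows. ∎

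## References

Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. *Statist. Sci.* **32**, 487-500.

Beraha, M., Argiento, R., Camerlenghi, F. and Guglielmi, A. (2025). Bayesian mixture models with repulsive and attractive atoms. *J. Roy. Statist. Soc. Ser. B* **87**. arXiv:2302.09034.

Beraha, M., Camerlenghi, F. and Ghilotti, L. (2025). Extended feature allocation models. arXiv:2502.10257.

Brix, A. (1999). Generalized gamma measures and shot-noise Cox processes. *Adv. Appl. Probab.* **31**, 929-953.

Camerlenghi, F., Corradin, R. and Ongaro, A. (2024). Contaminated Gibbs-type priors. *Bayesian Anal.* **19**, 347-376.

Cerquetti, A. (2008). On a Gibbs characterization of normalized generalized Gamma processes. *Statist. Probab. Lett.* **78**, 3123-3128.

Chao, A. and Lee, S.-M. (1992). Estimating the number of classes via sample coverage. *J. Amer. Statist. Assoc.* **87**, 210-217.

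De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* **37**, 212-229.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209-230.

Gnedin, A. and Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. *Zap. Nauchn. Sem. POMI* **325**, 83-102.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* **40**, 237-264.

James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36**, 76-97.

Kallenberg, O. (1978). On conditional intensities of point processes. *Z. Wahrsch. Verw. Gebiete* **41**, 205-220.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

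Lijoi, A., Prünster, I. and Walker, S. G. (2008). Investigating nonparametric priors with Gibbs structure. *Statist. Sinica* **18**, 1653-1668.

Lijoi, A., Prünster, I. and Zhang, J. (2026). Ferguson's Dirichlet process breakthrough: a lasting legacy. arXiv:2606.24519.

Molchanov, I. and Ralchenko, K. (2015). Multifractional Poisson process, multistable subordinator and related limit theorems. *Statist. Probab. Lett.* **96**, 95-101.

Perman, M., Pitman, J. and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields* **92**, 21-39.

Pitman, J. (1996). Some developments of the Blackwell-MacQueen urn scheme. In *Statistics, Probability and Game Theory* (Edited by T. S. Ferguson, et al.), 245-267. IMS, Hayward.

Pitman, J. (2003). Poisson-Kingman partitions. In *Science and Statistics: A Festschrift for Terry Speed* (Edited by D. R. Goldstein), 1-34. IMS, Beachwood.

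Regazzini, E., Lijoi, A. and Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31**, 560-585.

Sariev, H. and Savov, M. (2023). Sufficientness postulates for measure-valued Pólya urn sequences. arXiv:2308.08317.

Zabell, S. L. (1982). W. E. Johnson's "sufficientness" postulate. *Ann. Statist.* **10**, 1090-1099.
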